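\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ep}{\epsilon}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\tF}{\tilde F}
\newcommand{\hF}{\hat F}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\medskip\noindent\textbf{Proof:}\ }
\newcommand{\done}{\hfill$\Box$}

\title{Sharp Exit Times for Stochastic Replicator Dynamics with Many Species}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We study the exit time from the domain of attraction of a stable equilibrium in the stochastic replicator dynamics of Avrachenkov and Borkar. They gave its logarithmic asymptotics as the noise $\ep$ vanishes with the number $n$ of species fixed. We assume that the potential has bounded derivatives, that the equilibrium and the highest saddles on the boundary of its domain have bounded support and are uniformly nondegenerate, and that the rest of that boundary is uniformly lower. For starting points uniformly above the saddle level, we find the mean exit time up to a factor $1+O((n\ep^2)^{1/8})$ whenever $n\ep^2$ is below a constant, and we prove an exponential law. This range of $n$ is optimal up to the constant. The formula reduces to the Eyring--Kramers law if $n\ep\to0$ and gives the fixed-$n$ exponent if $n\ep^2\to0$; an example shows that neither condition can be relaxed. The assumptions hold at every maximal clique of every graph, with constants polynomial in the clique number. There we find the fixed-$n$ exponent and prefactor in closed form.

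\medskip
\noindent\textbf{Key words:} stochastic replicator dynamics; metastability; mean exit time; Eyring--Kramers law; high dimension; maximal cliques

\medskip
\noindent\textbf{MSC:} Primary: 91A22 Secondary: 60J60; 60H10; 05C69

\section{Introduction}

This work concerns the lifetime of metastable states in evolutionary systems with many species. Avrachenkov and Borkar \cite{AB} introduced a noisy replicator dynamics for a game with potential $F$, in which the square roots of the population shares follow a Langevin equation on a sphere. Their main result \cite[Theorem 3.4]{AB}, derived from Freidlin--Wentzell theory \cite{FW}, states that the exit time $\tau_\ep$ from the domain of attraction $G$ of a stable equilibrium $x^*$ satisfies
\begin{equation}\label{arr}
\lim_{\ep\downarrow0}\ep^2\log E_x[\tau_\ep]=\tfrac12\big(F(x^*)-\max_{\partial G}F\big).
\end{equation}
For the clique potential of a graph they bound the right side from above. The number $n$ of species is fixed in this limit, although the model is meant for large systems. This matters, because the noise keeps each absent species at a share of order $\ep^2$. Together these species have mass of order $n\ep^2$, and they interact with the residents and with each other. Our aim is to find $E_x[\tau_\ep]$ itself, with this effect included.

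In fixed dimension the refinement of (\ref{arr}) is the Eyring--Kramers law. It was proved for transitions between nondegenerate wells by Bovier, Eckhoff, Gayrard and Klein \cite{BEGK}; see \cite{BR} for earlier calculations in population genetics. Exit from a smooth domain with saddles on its boundary is treated by Nectoux \cite{Nec} and by Leli\`evre, Le Peutrec and Nectoux \cite{LLN}. Blassel, Leli\`evre and Stoltz \cite{BLS} let the boundary move with the temperature. They obtain a correction involving the normal distribution function, and a factor of the same form appears below. There are also results uniform in the dimension for chains of coupled diffusions \cite{BBM}, \cite{DL}, and results for infinite-dimensional gradient systems \cite{BD}. In those settings the classical formula persists, whereas here it can fail once $n$ is of order $1/\ep$. The same threshold is known for Laplace integrals \cite{Kat}, and Katsevich and Katsevich \cite{KK} have recently expanded such integrals beyond it. Those two works do not treat exit times.

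Our contributions are as follows. (a) Under the smoothness, sparsity and nondegeneracy assumptions (A1)--(A3) of Section 2, we prove an exponential law and a formula for the mean exit time with relative error $O((n\ep^2)^{1/8})$, for $n\ep^2$ below a constant and starting points uniformly above the saddle level (Theorem 3.1). Its exponent is a difference of critical values of a free energy. The domain is $G$ itself, whose boundary need not be smooth. (b) We locate three thresholds: the Eyring--Kramers law holds for $n\ep\to0$, the exponent (\ref{arr}) holds for $n\ep^2\to0$, and metastability disappears when $n\ep^2$ is large. The first two conditions are sharp. (c) We verify (A1)--(A3) for every maximal clique of every graph, and replace the upper bounds of \cite[Theorems 4.1, 4.2]{AB} by exact values. For general potentials our assumptions are stronger than those stated in \cite{AB}; for graphs nothing is added.

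The article is organized as follows. Section 2 describes the model and the assumptions. Section 3 proves the exit time formula. Section 4 treats graphs, Section 5 gives two examples, and Section 6 lists open questions.

\section{Replicator dynamics with potential}

\subsection{The deterministic dynamics}

Let $n\ge2$, let $P^n$ be the probability simplex in $\R^n$, and let $\Sp$ be the unit sphere in $\R^n$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms. Squares and square roots of vectors are taken componentwise. For a smooth potential $F$ the replicator dynamics is
\begin{equation}\label{rep}
\dot x_i=x_i\big(\partial_iF(x)-x^T\nabla F(x)\big).
\end{equation}
Put $\tF(y)=F(y^2)$. The substitution $x=y^2$ turns (\ref{rep}) into the gradient flow $\dot y=\frac14\nabla\tF(y)$ on $\Sp$ \cite{Akin}. Derivatives on $\Sp$ are Riemannian.

For an equilibrium $z$ of (\ref{rep}), let $B_z=\frac14\nabla^2\tF(\sqrt z)$ be the linearization of this flow, and put
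$$
s_j(z)=z^T\nabla F(z)-\partial_jF(z),\qquad J_z=\{j:\ z_j=0,\ s_j(z)>0\}.
$$
Thus $J_z$ lists the absent species that have a payoff deficit. If $z_j=0$, the $j$th coordinate vector is an eigenvector of $B_z$ with eigenvalue $-s_j(z)/2$. The other eigenvalues are those of the Jacobian of (\ref{rep}) within the face spanned by the support of $z$.

Fix an asymptotically stable equilibrium $x^*$, with domain of attraction $G$. Boundaries are relative to $P^n$. Put
$$
H=\max_{\partial G}F,\qquad Z=\{z\in\partial G:\ F(z)=H\}.
$$
Since $\partial G$ is invariant, $Z$ consists of equilibria. A \emph{route} is an orbit of (\ref{rep}) that tends to a point of $Z$ as $t\to-\infty$ and to $x^*$ as $t\to\infty$.

\subsection{The stochastic dynamics}

As in \cite{AB}, let $Y$ be the diffusion on $\Sp$ with generator
$$
\mathcal L=\tfrac{\ep^2}{2}\Delta+\tfrac14\nabla\tF\cdot\nabla,
$$
let $X=Y^2$, and let $\tau_\ep=\inf\{t:X(t)\notin G\}$. By It\^o's formula, the drift of $X_i$ is the right side of (\ref{rep}) plus $\ep^2(1-nX_i)$. So $X$ is a Wright--Fisher diffusion with total mutation rate
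$$
u:=n\ep^2.
$$
(This drift term is missing from the It\^o equations in \cite{AB}. We use the process on the sphere, from which (\ref{arr}) is derived there.)

Let $y^*=\sqrt{x^*}$. Its domain of attraction on $\Sp$ is
$$
D=\{y:\ y^2\in G,\ y_i>0\text{ whenever }x_i^*>0\}.
$$
If $Y(0)=\sqrt x$, then $\tau_\ep$ is the exit time of $Y$ from $D$. Put $\tilde Z=\{\zeta\in\partial D:\zeta^2\in Z\}$. The reversible measure and Dirichlet form of $Y$ are
$$
\mu(dy)=(4\pi\ep^2)^{-(n-1)/2}e^{\tF(y)/2\ep^2}dy,\qquad \En(f)=\frac{\ep^2}2\int|\nabla f|^2d\mu,
$$
where $dy$ is surface measure. The process killed outside $D$ corresponds to $\En$ on $H_0^1(D)$, with no regularity required of $\partial D$ \cite[Section 4.4]{FOT}. We denote its principal eigenvalue by $\lambda_0$. This is the exit rate from the quasi-stationary distribution.

\subsection{Assumptions}

We suppose that the following hold for some $K\ge2$.
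\begin{itemize}
\item[(A1)] $F$ and each of its partial derivatives of order at most $8$ are bounded by $K$ on $P^n$.
\item[(A2)] Each $z\in\{x^*\}\cup Z$ has at most $K$ nonzero coordinates, and $B_z$ has no eigenvalue in $(-1/K,1/K)$. For $z\in Z$ it has exactly one positive eigenvalue $\alpha_z$, counted with multiplicity.
\item[(A3)] $F(x)\le H-K^{-1}\min_{z\in Z}|\sqrt x-\sqrt z|^2$ for all $x\in\partial G$.
\end{itemize}
For a fixed smooth $F$, these hold for large $K$ as soon as $x^*$ is hyperbolic and the points of $Z$ are hyperbolic with one unstable direction. Indeed (A3) then follows from Lemma 3.1 below and compactness. Choosing square roots with matching signs, (A3) gives
\begin{equation}\label{sep}
\tF(y)\le H-K^{-1}\mathrm{dist}(y,\tilde Z)^2,\qquad y\in\partial D.
\end{equation}

\emph{Throughout, $C$, $1/c$ and the constants in $O(\cdot)$ are positive and bounded by $K^L$ for some absolute constant $L$.} They may change from line to line. In particular they do not depend on $n$ or $\ep$.

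By (A1), the derivatives of $F$ have norm at most $K$ as multilinear forms on $\ell^1$. The map $y\mapsto y^2$ is a bounded quadratic map from $\ell^2$ to $\ell^1$. Hence the derivatives of $\tF$ of order at most $8$ have operator norm at most $C$.

\section{A free energy and the analysis of exit times}

We assume (A1)--(A3), and, except in Theorem 3.2, that $u\le c$ for a sufficiently small $c$. For $z\in\{x^*\}\cup Z$ define the free energy
$$
\Phi_z(y)=\tF(y)+\ep^2\sum_{j\in J_z}\Big(1+\log\frac{s_j(z)\,y_j^2}{\ep^2}\Big)
$$
on the part of $\Sp$ where $y_j>0$ for $j\in J_z$. Lemma 3.2 shows that it has a unique critical point $\hat y_z$ near $\sqrt z$. Let $\hF_z=\Phi_z(\hat y_z)$. The point $x=\hat y_z^2$ solves the selection--mutation equations
$$
x_i\big(\partial_iF(x)-x^T\nabla F(x)\big)+\ep^2\big(\one_{\{i\in J_z\}}-|J_z|x_i\big)=0.
$$
For $z\in Z$, the restriction of $\Phi_z$ to the local stable manifold of $\sqrt z$ also has a unique critical point near $\sqrt z$. Let $\hF_z^\partial\ge\hF_z$ be its value. For a route $\gamma$ from $z$ put
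$$
\ell_\gamma=\pm\,\ep^{-1}\big(\hF^\partial_z-\hF_z\big)^{1/2},
$$
with the plus sign if $\hat y_z$ and $\sqrt\gamma$ lie on the same side of that manifold. If the unstable direction at $z$ is an absent species, then $\ell_\gamma=0$ by symmetry. With $\Nc$ the standard normal distribution function, our formula for the exit rate is
\begin{equation}\label{kappa}
\kappa=\sum_{\gamma}2^{|J_{x^*}|-|J_z|}\,\frac{\alpha_z}{2\pi\,\Nc(\ell_\gamma)}
\left|\frac{\det B_{x^*}}{\det B_z}\right|^{1/2}
\exp\Big(-\frac{\hF_{x^*}-\hF_z}{2\ep^2}\Big).
\end{equation}
The sum is over all routes, and $z$ is the starting point of $\gamma$.

We begin with local coordinates. In Lemmas 3.1--3.3, either $\zeta\in\tilde Z$ or $\zeta=y^*$. We write $z=\zeta^2$, $J=J_z$, $s_j=s_j(z)$ and $\alpha=\alpha_z$. When $\zeta=y^*$, the variable $\xi$ is absent.

\head{Lemma 3.1} Under (A1) and (A2) there are coordinates $(\xi,\omega)$ centred at $\zeta$, defined for $|\xi|,|\omega|<r_0$ with $r_0\ge c$, such that $\omega=(v,w)\in\R^d\times\R^J$, $d\le K$, $w_j=y_j$, and:
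\begin{itemize}
\item[(i)] At distance $\rho$ from the origin, the metric and the volume element are Euclidean up to factors $1+O(\rho)$.
\item[(ii)] The function $U(\xi,\omega)=\tF(y)$ has derivatives of order at most $3$ of operator norm at most $C$. Moreover $\nabla U(0)=0$ and $\nabla^2U(0)=\mathrm{diag}(4\alpha,-\Lambda,(-2s_j)_{j\in J})$ with $\Lambda\ge cI$. On the chart, $\nabla_\omega^2U\le-cI$ and $|\nabla U|\ge c\rho$.
\item[(iii)] $U(\xi,v,w)=V(\xi,v,w^2)$, where $V(\xi,v,q)$ is defined on $\R^{1+d}\times[0,\infty)^J$ and has all partial derivatives of order at most $3$ bounded by $C$.
\item[(iv)] If $\zeta=y^*$, the chart lies in $D$. If $\zeta\in\tilde Z$, then within the chart both $\partial D$ and the local stable manifold equal $\{\xi=0\}$. A half-chart $\{\pm\xi>0\}$ lies in $D$ if the unstable orbit on that side tends to $y^*$, and is disjoint from $D$ otherwise.
\end{itemize}

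\pf Write $y=\sqrt{1-|\eta|^2}\,\zeta+\eta$ with $\eta\perp\zeta$. Let $\eta=(\eta_1,v,w)$ in an orthonormal eigenbasis of the Hessian, where $\eta_1$ is the unstable coordinate if there is one.

Rescale time by $K$ and space by a small $c$. The linear part of the flow is then self-adjoint with no spectrum in $(-1,1)$, and the nonlinear part has $C^7$ norm below any prescribed absolute constant. The implicit function proof of the stable manifold theorem \cite{Irwin} works in any Banach space and uses only these bounds. Undoing the scaling, the local stable manifold is a graph $\eta_1=h(\omega)$ over a ball of radius $c$. Here $h(0)=0$, $\nabla h(0)=0$, and the derivatives of $h$ of order at most $6$ have norm at most $C$.

Put $\xi=\eta_1-h(\omega)$. This shear has Jacobian one, so the volume element is exactly $(1-|\eta|^2)^{-1/2}$. This gives (i), and (ii) follows by Taylor's formula for small $r_0$.

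The flow commutes with each reflection $w_j\mapsto-w_j$, so $h$ and $U$ are even in each $w_j$. For such a function $f$ and $q_j=w_j^2$ we have, as in \cite{Whitney},
$$
\partial_{q_j}f=\frac{\partial_{w_j}f}{2w_j}=\frac12\int_0^1(\partial_{w_j}^2f)(\dots,\sigma w_j,\dots)\,d\sigma .
$$
The right side is again even in each variable. Applying this up to three times gives the bounds in (iii) near the origin. Multiplying by a cutoff function of $\xi^2+|v|^2+\sum_jq_j$ and reducing $r_0$ gives the extension.

Near $y^*$ the flow contracts $|\omega|$, which gives the first part of (iv). Near a saddle, invariance of $\{\xi=0\}$ gives
$$
\dot\xi=(\alpha+O(\rho))\,\xi,\qquad \tfrac{d}{dt}|\omega|\le-|\omega|/K+C\rho^2.
$$
Take $r'=c$ small and reduce $r_0$ to $r'^2$. An orbit from $\{0<\xi<r_0,\ |\omega|<r_0\}$ then reaches the disc $\{\xi=r',\ |\omega|\le Cr'^2\}$. On this disc $U\ge H+2\alpha r'^2-Cr'^3>H$. So the disc misses $\partial D$, and being connected it lies wholly inside or wholly outside $D$. The unstable orbit also passes through it. The same holds for $\xi<0$. Finally, $\{\xi=0\}$ misses $D$, and at least one half-chart lies in $D$ because $\zeta\in\partial D$.\done

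\bigskip
By (ii), distinct points of $\tilde Z$ are at distance at least $c$, so $|\tilde Z|\le C^n$. In the coordinates $(\xi,v,q)$ the free energy is $\Phi_z=V+\ep^2\sum_j(1+\log(s_jq_j/\ep^2))$.

\head{Lemma 3.2} There is $r_1\ge c$ such that, for each $|\xi|\le r_1$, the function $\Phi_z(\xi,\cdot)$ has exactly one critical point $(\hat v,\hat q)$ with $|v|\le r_1$ and $|q|_1\le r_1^2$. It satisfies $c\ep^2\le\hat q_j\le C\ep^2$ and $|\hat v|\le C(\xi^2+u)$. The critical value $\varphi(\xi)$ satisfies
$$
\varphi(0)=F(z)+O(u^2),\qquad\varphi'(0)=O(u),\qquad\varphi''(\xi)=4\alpha+O(|\xi|+u).
$$
Hence the quantities in (\ref{kappa}) are well defined, and
\begin{equation}\label{size}
\hF_z=F(z)+O(u^2),\qquad \ell_\gamma=O(u/\ep).
\end{equation}

\pf The critical points are the fixed points of
$$
(v,q)\mapsto\Big(v+\Lambda^{-1}\nabla_vV,\ \big(-\ep^2/\partial_{q_j}V\big)_{j\in J}\Big).
$$
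On the given set, $\partial_{q_j}V=-s_j+O(r_1)$ and $\nabla_vV=-\Lambda v+O(\xi^2+|v|^2+|q|_1)$. So the first component is $O(r_1^2)$, the second has $\ell^1$ norm $O(u)$, and the set is mapped into itself. In the norm $|v|+|q|_1/r_1$ the Lipschitz constant is $O(r_1+u/r_1)<1/2$. This gives a unique fixed point, with the stated bounds.

Differentiating the fixed point equation in $\xi$ gives $|\hat v'|+|\hat q'|_1=O(|\xi|+u)$. Since $\varphi'=\partial_\xi V(\xi,\hat v,\hat q)$, the claims on $\varphi'$ and $\varphi''$ follow. At $\xi=0$ we have $V=F(z)-\sum_js_j\hat q_j+O(u^2)$ and $s_j\hat q_j/\ep^2=1+O(u)$. This gives the claim on $\varphi(0)$.

For a saddle, $\varphi$ is therefore strictly convex, with its minimum at some $\xi_*=O(u)$. Thus $\hF_z=\varphi(\xi_*)$ and $\hF_z^\partial=\varphi(0)$, and (\ref{size}) follows.\done

\bigskip
From now on $r=u^{1/8}$. By Stirling's formula, $(4\pi\ep^2)^{-(n-1)/2}$ times the area of $\Sp$ equals $e^{O(n)}u^{-(n-1)/2}$. Also $n\log(1/u)=u\log(1/u)/\ep^2$, and $\ep\le r^4$. Hence, for $u$ small enough and any level $h$,
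\begin{equation}\label{small}
\mu(\tF\le h)\le u^{-Cn}e^{h/2\ep^2},\qquad \ep^{-2}\le u^{-n},\qquad u^{-Cn}e^{-cr^2/\ep^2}\le\ep^6 .
\end{equation}

The next lemma replaces Laplace's method, which is not accurate when $n\ep$ is large. Its use of the logarithmic Sobolev inequality is due to Lacker, Mukherjee and Yeung \cite{LMY}. For $|\xi|\le r$, let $\nu_\xi$ be the probability measure on $\{|\omega|<r\}$ with density proportional to $e^{U(\xi,\omega)/2\ep^2}$. By Lemma 3.1(ii) and the Bakry--\'Emery criterion \cite{BGL}, it satisfies the Poincar\'e and logarithmic Sobolev inequalities with constant $C\ep^2$.

\head{Lemma 3.3} For $|\xi|\le r$,
$$
\int_{|\omega|<r}e^{U(\xi,\omega)/2\ep^2}d\omega=(1+O(r))\,\frac{(4\pi\ep^2)^{(d+|J|)/2}}{(\det\Lambda\,\prod_j2s_j)^{1/2}}\;e^{\varphi(\xi)/2\ep^2}.
$$

\pf We suppress $\xi$. Let $\Gamma$ be the law of independent Gaussian variables $v$ and $w_j$, where $v$ has mean $\hat v$ and covariance $2\ep^2\Lambda^{-1}$, and $w_j$ has mean $0$ and variance $\hat q_j$. With $q=w^2$ put
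$$
R=V(v,q)-V(\hat v,\hat q)+\tfrac12(v-\hat v)^T\Lambda(v-\hat v)+\ep^2\sum_j(q_j/\hat q_j-1).
$$
Writing out the density of $\Gamma$ shows that the integral, divided by the claimed main term, is exactly $E_\Gamma[e^{R/2\ep^2};\,|\omega|<r]$.

Suppose $g(q)$ has first and second partial derivatives bounded by $C$. The $q_j$ are independent with means $\hat q_j$, and $\sum_j\mathrm{Var}\,q_j\le Cu\ep^2$. Replace $q_j$ by $\hat q_j$ one coordinate at a time, using Taylor's formula, and bound the variance of $g$ by the Efron--Stein inequality. This gives
\begin{equation}\label{avg}
|E_\Gamma\,g(q)-g(\hat q)|\le Cu\ep^2,\qquad E_\Gamma\,(g(q)-g(\hat q))^2\le Cu\ep^2 .
\end{equation}
Now expand $R$ in $v$ about $\hat v$. We have $\nabla_v^2R=O(r+|v-\hat v|+|q|_1)$, and the linear term has mean zero by independence. Applying (\ref{avg}) to $V(\hat v,\cdot)$, and to $\nabla_vV(\hat v,\cdot)$, which vanishes at $\hat q$, we get
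$$
E_\Gamma R=O(r\ep^2),\qquad E_\Gamma|\nabla_vR|^2=O(r^2\ep^2).
$$
Next, $\partial_{w_j}R=2w_j\big(\partial_{q_j}V(v,q)-\partial_{q_j}V(\hat v,\hat q)\big)$. Replacing $v,q_j$ by $\hat v,\hat q_j$ changes the bracket by $O(|v-\hat v|+|q_j-\hat q_j|)$. What remains is independent of $w_j$ and is covered by (\ref{avg}). So $E_\Gamma(\partial_{w_j}R)^2\le C\ep^4$, and summing over $j$ gives $E_\Gamma|\nabla R|^2=O(r^2\ep^2)$.

The mean of $\Gamma$ has norm at most $r/4$. Its covariance has norm $O(\ep^2)$ and trace $O(u)$. Gaussian concentration gives $\Gamma(|\omega|\ge r)\le e^{-cr^2/\ep^2}\le\ep^6$. As $E_\Gamma R^2\le C$, our bounds on $ER$ and $E|\nabla R|^2$ also hold under $\Gamma'=\Gamma(\,\cdot\mid|\omega|<r)$. Finally, $d\nu_\xi/d\Gamma'$ is proportional to $e^{R/2\ep^2}$, so
$$
\log E_{\Gamma'}e^{R/2\ep^2}=\frac{E_{\Gamma'}R}{2\ep^2}+\mathrm{KL}(\Gamma'\,\|\,\nu_\xi),
$$
where KL is relative entropy. The first term is $O(r)$. By the logarithmic Sobolev inequality, the second lies between $0$ and $C\ep^{-2}E_{\Gamma'}|\nabla R|^2=O(r^2)$.\done

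\bigskip
We draw two consequences. First, an orbit in $D$ that starts outside the set $\{|\omega|<r\}$ around $y^*$ must cross its boundary. So $\tF\le F(x^*)-cr^2$ on the rest of $D$. The same argument at radius $r_0/2$ gives $H\le F(x^*)-c$. By Lemma 3.3 and (\ref{small}),
\begin{equation}\label{mass}
\mu(D)=(1+O(r))\,|\det4B_{x^*}|^{-1/2}e^{\hF_{x^*}/2\ep^2},
\end{equation}
and all but a fraction $O(r)$ of this mass lies in $\{|\omega|<r\}$.

Second, consider a half-chart contained in $D$, and orient $\xi$ to be positive on it. Its unstable orbit is a lift of a route $\gamma$. Put
$$
p(\xi)=(4\pi\ep^2)^{-(n-1)/2}\int_{|\omega|<r}e^{U/2\ep^2}d\omega
=(1+O(r))\,\frac{\sqrt{\alpha/\pi}}{\ep}\,\frac{e^{\varphi(\xi)/2\ep^2}}{|\det4B_z|^{1/2}}.
$$
We claim that for $r^3\le\delta\le r$,
\begin{equation}\label{cap}
\frac{\ep^2}2\Big(\int_0^\delta\frac{d\xi}{p(\xi)}\Big)^{-1}=(1+O(r))\,\frac{\alpha}{2\pi\Nc(\ell_\gamma)}\,\frac{e^{\hF_z/2\ep^2}}{|\det4B_z|^{1/2}}.
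\end{equation}
To see this, substitute $\sigma=\mathrm{sgn}(\xi-\xi_*)(\varphi(\xi)-\hF_z)^{1/2}/\ep$. By Lemma 3.2, $d\sigma/d\xi=(1+O(r))\sqrt{2\alpha}/\ep$. Moreover $\sigma(0)=-\ell_\gamma$ and $\sigma(\delta)-|\ell_\gamma|\ge cr^3/\ep\ge c/r$. So the integral of $e^{-\sigma^2/2}$ over this range is $\sqrt{2\pi}\,\Nc(\ell_\gamma)(1+O(e^{-c/r^2}))$, which proves (\ref{cap}).

Let $\Sigma$ be the sum of the main terms in (\ref{cap}) over all half-charts in $D$. Along a route from $z$ the positive coordinates are exactly those outside $J_z$. A lift to $D$ is positive on the support of $x^*$, and its other signs are free. So the route has $2^{|J_{x^*}|-|J_z|}$ lifts. By (\ref{size}), (\ref{mass}) and $|\tilde Z|\le C^n$,
\begin{equation}\label{Sigma}
\Sigma=(1+O(r))\,\kappa\,\mu(D),\qquad\Sigma=e^{O(n)}e^{H/2\ep^2}.
\end{equation}

The following estimate controls the rest of $D$, where we have assumed no nondegeneracy. It is a path argument in the spirit of Holley, Kusuoka and Stroock \cite{HKS}.

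\head{Lemma 3.4} Let $f\in H^1(\Sp)$ and let $\langle f\rangle$ be its $\mu$-average over $D$. Then
$$
\int_D(f-\langle f\rangle)^2d\mu\le u^{-Cn}\,\En(f).
$$

\pf Cover $\Sp$ by $m\le(C/u)^n$ open caps of radius $u$, and single out one that contains $y^*$. Let $S_1,\dots,S_m$ be the concentric caps of radius $2u$, with $S_1$ corresponding to the chosen cap. Let $f_i$ be the unweighted average of $f$ on $S_i$. These caps are convex and satisfy the unweighted Poincar\'e inequality with constant at most $1$. If the small caps $i$ and $j$ meet, then $S_i\cap S_j$ contains a cap of radius $u$, of area at least $2^{-n}|S_i|$. Hence
$$
|S_i|\,(f_i-f_j)^2\le2^{n+2}\int_{S_i\cup S_j}|\nabla f|^2dy .
$$
Suppose the small cap $i$ contains a point $y\in D$. The forward orbit of $y$, together with $y^*$, is connected. So there is a chain of distinct small caps from cap $i$ to cap $1$, each meeting this set, with consecutive caps meeting each other. Since $\tF$ increases along the orbit, $\tF\ge\tF(y)-Cu$ on all the doubled caps of the chain. Also $\tF\le\tF(y)+Cu$ on $S_i$. Summing along the chain by the Cauchy--Schwarz inequality gives
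$$
\int_{S_i}(f-f_1)^2d\mu\le C2^nm^2e^{Cu/\ep^2}\int|\nabla f|^2d\mu .
$$
Sum over these $i$, use $u/\ep^2=n$ and (\ref{small}), and recall that $\langle f\rangle$ is the best constant approximation to $f$ on $D$.\done

\bigskip
We can now estimate $\lambda_0$. The test function below follows \cite{BEGK}. The covariance bound is the two-scale device of \cite{GOVW}.

\head{Lemma 3.5} We have $\lambda_0=(1+O(r))\kappa\le e^{-c/\ep^2}$. The principal eigenfunction $\phi$, normalized by $\langle\phi\rangle=1$, satisfies
\begin{equation}\label{flat}
\int_D(\phi-1)^2d\mu\le u^{-Cn}e^{H/2\ep^2}.
\end{equation}

\pf \emph{Upper bound.} Let $\delta=r^3$ and $f_0=\min(1,\mathrm{dist}(\cdot,\Sp\setminus D)/\delta)$. In each half-chart in $D$ put
$$
g(\xi)=\int_0^{\min(\xi,\delta)}p^{-1}\Big/\int_0^\delta p^{-1}.
$$
On $[0,\delta]$ we have $|\varphi'|\le1$. So $p$ varies by a bounded factor over intervals of length $\ep^2$, and $g'\le C\ep^{-2}$. Let $\chi$ be a $(C/r)$-Lipschitz cutoff, equal to $1$ within distance $r/4$ of $\tilde Z$ and to $0$ beyond distance $r/2$. Put $f=\chi g+(1-\chi)f_0$ on $D$ and $f=0$ elsewhere.

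By Lemma 3.1(iv), $f\in H_0^1(D)$, and $f=1$ at points of $D$ farther than $2\delta$ from $\partial D$. Thus $\int f^2d\mu=(1+O(r))\mu(D)$. By (\ref{cap}), the region within $r/4$ of $\tilde Z$ contributes at most $(1+O(r))\Sigma$ to $\En(f)$. At any other point where $\nabla f\ne0$, (\ref{sep}) gives $\tF\le H-cr^2+C\delta\le H-cr^2/2$. By (\ref{small}) and (\ref{Sigma}), these points contribute $O(r)\Sigma$. Hence $\lambda_0\le(1+O(r))\kappa$. This is at most $e^{-c/\ep^2}$, because $H\le F(x^*)-c$.

\emph{The eigenfunction.} By Lemma 3.4,
$$
\int\phi^2d\mu-\mu(D)=\int_D(\phi-1)^2d\mu\le u^{-Cn}\lambda_0\int\phi^2d\mu .
$$
So $\int\phi^2d\mu=(1+O(r))\mu(D)$, and (\ref{flat}) follows from the upper bound and (\ref{Sigma}).

\emph{Lower bound.} In a half-chart in $D$ put $\bar\phi(\xi)=\int\phi\,d\nu_\xi$ for $0\le\xi\le r$. Approximating $\phi$ by functions in $C_c^\infty(D)$, we have $\bar\phi(0)=0$ and
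$$
\bar\phi'=\int\partial_\xi\phi\,d\nu_\xi+\frac1{2\ep^2}\mathrm{Cov}_{\nu_\xi}(\phi,\partial_\xi U).
$$
By Lemma 3.1(ii), $|\nabla_\omega\partial_\xi U|\le Cr$. Apply the Poincar\'e inequality for $\nu_\xi$ to both entries of the covariance. The last term is then at most $Cr(\int|\nabla_\omega\phi|^2d\nu_\xi)^{1/2}$ in absolute value. Therefore
$$
\bar\phi'(\xi)^2\le(1+O(r))\int|\nabla\phi|^2d\nu_\xi .
$$
On $[r/2,r]$ we have $\varphi\ge H+cr^2$, so $\int_{r/2}^rp\ge u^{Cn}e^{(H+cr^2)/2\ep^2}$. By Jensen's inequality, $\int_{r/2}^r(\bar\phi-1)^2p$ is at most twice the left side of (\ref{flat}). By (\ref{small}), $\bar\phi\ge1-r$ somewhere in $[r/2,r]$. The Cauchy--Schwarz inequality now gives
$$
\int_0^r\bar\phi'^{\,2}p\ \ge\ (1-r)^2\Big/\int_0^rp^{-1}.
$$
The sets $\{0<\xi<r,\ |\omega|<r\}$ are disjoint. Summing over them and using (\ref{cap}), we get $\En(\phi)\ge(1-O(r))\Sigma$. Hence $\lambda_0\ge(1-O(r))\kappa$.\done

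\head{Theorem 3.1} Assume (A1)--(A3) and $n\ep^2\le c$. Let $x\in G$ satisfy $F(x)\ge H+1/K$. Then
$$
P_x(\tau_\ep>t)=\big(1+O(e^{-c/\ep^2})\big)\,e^{-\lambda_0t}\qquad\text{for all }t\ge0,
$$
and $\lambda_0=(1+O((n\ep^2)^{1/8}))\,\kappa$, with $\kappa$ given by (\ref{kappa}). In particular,
$$
E_x[\tau_\ep]=\frac{1+O\big((n\ep^2)^{1/8}\big)}{\kappa}.
$$
Here $1/c$ and the implied constants are at most a fixed power of $K$.

\pf By Lemma 3.5, only the first claim remains. Let $T_t$ and $T_t^D$ be the semigroups of $Y$ and of $Y$ killed outside $D$.

We use Wang's Harnack inequality \cite{Wang}. It states that if $\mathrm{Ric}-\nabla^2\psi\ge-k$ on a closed manifold, with $k>0$, then the semigroup $S_t$ of $\Delta+\nabla\psi\cdot\nabla$ satisfies
$$
(S_tg(y))^2\le S_t(g^2)(y')\,\exp\Big(\frac{k\,\mathrm{dist}(y,y')^2}{1-e^{-2kt}}\Big)
$$
for bounded measurable $g$. Take $\psi=\tF/2\ep^2$, $k=C/\ep^2$ and $t=\ep^2/2$, so that $S_t=T_1$. Integrate $y'$ against $\mu$ over the cap of radius $u$ about $y$. This cap has measure at least $u^{Cn}e^{\tF(y)/2\ep^2}$. Since $\mu$ is invariant, we obtain
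\begin{equation}\label{harn}
(T_1g(y))^2\le u^{-Cn}e^{-\tF(y)/2\ep^2}\int g^2d\mu .
\end{equation}

Let $g=|T_t^D1-e^{-\lambda_0t}|$ on $D$ and $g=0$ elsewhere. On $D$ we have
$$
T_t^D1-e^{-\lambda_0t}=(T_t^D-e^{-\lambda_0t})(1-\phi).
$$
The operator on the right has norm at most $e^{-\lambda_0t}$ on $L^2(D,\mu)$. The Markov property, (\ref{flat}) and (\ref{harn}) now give, for every $x\in G$,
\begin{equation}\label{tail}
\big|P_x(\tau_\ep>1+t)-e^{-\lambda_0t}P_x(\tau_\ep>1)\big|\le T_1g(\sqrt x)\le u^{-Cn}e^{(H-F(x))/4\ep^2}e^{-\lambda_0t}.
\end{equation}
If $F(x)\ge H+1/K$, the right side is at most $e^{-c/\ep^2}e^{-\lambda_0t}$.

The process $\tF(Y)$ has drift $\mathcal L\tF\ge-Cu$, and its quadratic variation grows at rate at most $C\ep^2$. It must fall by $1/K$ before $Y$ exits. The exponential martingale inequality gives $P_x(\tau_\ep\le1)\le e^{-c/\ep^2}$. Since $\lambda_0\le e^{-c/\ep^2}$, the first claim follows.\done

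\bigskip
To compare with the classical laws, define the Eyring--Kramers prefactor
$$
\kappa_0=\sum_\gamma2^{|J_{x^*}|-|J_z|}\,\frac{\alpha_z}{\pi}\left|\frac{\det B_{x^*}}{\det B_z}\right|^{1/2}.
$$

\head{Corollary 3.1} Under the assumptions of Theorem 3.1,
\begin{align}
\ep^2\log E_x[\tau_\ep]&=\tfrac12(F(x^*)-H)+O(n\ep^2),\label{arr2}\\
E_x[\tau_\ep]&=\kappa_0^{-1}\exp\Big(\frac{F(x^*)-H}{2\ep^2}+O\big(u^{1/8}+n\ep+n^2\ep^2\big)\Big).\label{ek}
\end{align}
If $n$ and $F$ are fixed, then $E_x[\tau_\ep]\sim\kappa_0^{-1}e^{(F(x^*)-H)/2\ep^2}$ as $\ep\downarrow0$, for every $x\in G$.

\pf Formula (\ref{ek}) follows from (\ref{size}) and $\log(2\Nc(\ell))=O(|\ell|+\ell^2)$. Formula (\ref{arr2}) then follows from $\kappa_0=e^{O(n)}$.

For the last claim, enlarge $K$ so that $F(x^*)>H+2/K$. Choose a time at which the orbit of $x$ has $F>H+2/K$. Outside an event of probability exponentially small in $\ep^{-2}$, the process has not exited by that time and has $F\ge H+1/K$ there \cite{FW}. By (\ref{tail}), the mean exit time from any point is $O(\ep^{-2}/\lambda_0)$, so the exceptional event contributes $o(1/\lambda_0)$. Now apply the Markov property and (\ref{ek}).\done

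\bigskip
The restriction on $n\ep^2$ is needed, up to the value of the constant.

\head{Theorem 3.2} Assume only (A1). If $\ep\le1/2$ and $(n-1)\ep^2\ge2K+2$, then $E_x[\tau_\ep]\le11\log(1+1/\ep)$ for all $x\in G$.

\pf Take $i$ with $x_i^*>0$, so that $y_i>0$ on $D$. There $\mathcal Ly_i\le(K-(n-1)\ep^2/2)\,y_i\le-y_i$. For $g=\log(1+y_i/\ep)$ this gives
$$
\mathcal Lg\le-\frac{y_i}{y_i+\ep}-\frac{\ep^2(1-y_i^2)}{2(y_i+\ep)^2}\le-\frac3{32},
$$
using the first term if $y_i\ge\ep$ and the second otherwise. Dynkin's formula gives the claim.\done

\section{Exit from maximal cliques in large graphs}

Let $A$ be the adjacency matrix of a graph on $n\ge2$ vertices, and let $F(x)=\frac12x^T(A+\frac12I)x$. By a theorem of Bomze \cite{Bomze}, the stable equilibria are the uniform distributions $x_Q$ on maximal cliques $Q$. Fix such a clique, of size $k$, and take $x^*=x_Q$.

For $j\notin Q$, let $d_j\ge1$ be the number of vertices of $Q$ not adjacent to $j$. For $i\in Q$, let $R_i$ be the set of $j\notin Q$ whose only non-neighbour in $Q$ is $i$. Let $b$ be the largest size of a clique contained in one of the sets $R_i$. Thus $b$ is the largest number of vertices that can jointly replace a single member of $Q$. Put
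$$
\theta=1\ \text{ if }b=0,\qquad\theta=\frac b{4b-1}\ \text{ if }b\ge1,\qquad H_0=\frac12-\frac1{4(k-\theta)}.
$$
Note that $k\ge2$ if $b=0$. Let $Z_0$ be the set of points $a/(k-\theta)$, where $i\in Q$ and
\begin{equation}\label{saddles}
a=\one_{Q\setminus\{i\}}\ \text{ if }b=0,\qquad
a=\one_{Q\setminus\{i\}}+\frac{(2b-1)\one_{\{i\}}+\one_{Q'}}{4b-1}\ \text{ if }b\ge1 .
\end{equation}
Here $Q'$ ranges over the cliques of size $b$ in $R_i$. In this section $C$ and $1/c$ are bounded by a fixed power of $k+b$.

Let $\bar A$ be the adjacency matrix of the complementary graph, and $\Omega=I+2\bar A$. For $x\in P^n$ put
$$
N=1/x^T\Omega x,\qquad a=Nx,\qquad\delta_i=1-a_i\quad(i\in Q).
$$
Then $F=\frac12-\frac1{4N}$ and $N=|a|_1=a^T\Omega a\ge\frac12$. The point $x$ is an equilibrium exactly when $(\Omega a)_j=1$ on its support, and then $s_j=((\Omega a)_j-1)/2N$. The vectors (\ref{saddles}) satisfy this condition, with $N=k-\theta$.

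Let $a'$ be the restriction of $a$ to the vertices outside $Q$. Expanding $N=2|a|_1-a^T\Omega a$ gives
\begin{equation}\label{ident}
k-N=|\delta|^2+2\sum_{j\notin Q}m_ja_j+a'^T\Omega a',\qquad m_j:=2\sum_{i\in Q}\bar A_{ij}a_i-1 .
\end{equation}
We shall use the Motzkin--Straus theorem \cite{MS} in this form: if $b\ge1$ and $h\ge0$ is supported on some $R_i$, then
\begin{equation}\label{ms}
h^T(I+\bar A)h\ge|h|_1^2/b .
\end{equation}
Define a neighbourhood of $x_Q$ in $P^n$ by
$$
\Uc=\{\max_i\delta_i<1,\ |\delta|^2<1.1\}\ \text{ if }b=0,\qquad
\Uc=\{\max_i\delta_i<2\theta,\ |\delta|^2<\tfrac12\}\ \text{ if }b\ge1 .
$$

\head{Lemma 4.1} The only equilibrium in $\Uc$ is $x_Q$, and $F\le H_0$ on $\partial\Uc$. If $x\in\partial\Uc$ and $F(x)\ge H_0-\eta$ with $0<\eta\le c$, then $|x-z|_1\le C\eta^{1/4}$ for some $z\in Z_0$.

\pf We work on the closure of $\Uc$. If $d_j\ge2$, the Cauchy--Schwarz inequality gives $m_j\ge2(d_j-\sqrt{1.1\,d_j})-1\ge0.03$. If $j\in R_l$, then $m_j=1-2\delta_l$. At an equilibrium, $a_j>0$ with $j\notin Q$ forces $m_j=-(\Omega a')_j<0$. An equilibrium in $\Uc$ with $a'=0$ has support $Q$, and so equals $x_Q$.

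Suppose $b=0$. Then all $m_j\ge0.03$, which gives the first claim. On $\partial\Uc$, either $|\delta|^2=1.1$, so that $k-N\ge1.1$, or some $\delta_i=1$. In the second case (\ref{ident}) gives $k-1-N\ge\sum_{l\ne i}\delta_l^2+0.06\,|a'|_1$. The other two claims follow.

Suppose $b\ge1$, and let $i$ maximize $\delta_i$. Then $\delta_l\le\frac12$ for $l\ne i$, so $m_j\ge0$ for $j\notin R_i$. At an equilibrium with $a'\ne0$, the vector $a'$ is therefore supported on $R_i$. The equation $(\Omega a)_i=1$ reads $\delta_i=2|a'|_1$. By (\ref{ms}),
$$
(2\delta_i-1)|a'|_1=a'^T\Omega a'\ge|a'|_1^2/b .
$$
Hence $\delta_i\ge2\theta$, and the equilibrium is not in $\Uc$.

By (\ref{ident}), (\ref{ms}) and $2\delta_i-1\le1/(4b-1)$, we have $k-N\ge|\delta|^2-b/(4b-1)^2$. If $|\delta|^2=\frac12$, this is at least $\frac7{18}$, whereas $\theta\le\frac13$.

On the rest of $\partial\Uc$ we have $\delta_i=2\theta$. For $l\ne i$ we then have $\delta_l^2\le\frac12-4\theta^2$, which gives $1-2\delta_l\ge1/(4b-1)$. Let $h$ be the restriction of $(4b-1)a$ to $R_i$, and put $\Theta=b-2|h|_1+h^T\Omega h$. Since $4\theta^2-b/(4b-1)^2=\theta$, (\ref{ident}) gives
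$$
k-\theta-N\ge\sum_{l\ne i}\delta_l^2+c\sum_{j\notin Q\cup R_i}a_j+\frac{\Theta}{(4b-1)^2}.
$$
By (\ref{ms}), $\Theta\ge h^T\bar Ah\ge0$. This proves $F\le H_0$.

If $F\ge H_0-\eta$, then each term on the right is at most $C\eta$, and $\Theta\le\eta':=C\eta$. As $h^T\bar Ah\le\eta'$, the set $Q'=\{j:h_j>\sqrt{\eta'}\}$ is a clique. Let $m$ be the mass of $h$ outside $Q'$. By (\ref{ms}), $m^2/b\le m\sqrt{\eta'}+\eta'$, so $m\le2b\sqrt{\eta'}$. Finally,
$$
\eta'\ge\Theta\ge b-|Q'|+\sum_{j\in Q'}(1-h_j)^2-2m .
$$
For $\eta\le c$ this forces $|Q'|=b$ and $|h-\one_{Q'}|_1\le C\eta^{1/4}$. The last claim follows.\done

\head{Theorem 4.1} For every graph with $n\ge2$ and every maximal clique $Q$, we have $H=H_0$ and $Z=Z_0$, and exactly one route starts from each point of $Z$. Assumptions (A1)--(A3) and $F(x_Q)\ge H+1/K$ hold with $K$ a fixed power of $k+b$. Hence Theorem 3.1 applies with $x=x_Q$ whenever $n\ep^2\le c$, and then
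$$
\ep^2\log E_{x_Q}[\tau_\ep]=\frac{\theta}{8k(k-\theta)}+O(n\ep^2).
$$
The prefactor in (\ref{ek}) is
$$
\kappa_0=\beta\Big(1-\frac\theta k\Big)^{(n-1)/2}\sum_a\ \prod_{j\notin Q,\ a_j=0}\Big(\frac{2d_j-1}{2(\bar Aa)_j-1}\Big)^{1/2},
$$
where the sum is over the vectors (\ref{saddles}), and
$$
\beta=\frac{\sqrt2}{4\pi(k-1)}\ \text{ if }b=0,\qquad
\beta=\frac{\sqrt{2b-1}\,(8b-2)^{b/2}}{2\pi(4b-1)(k-\theta)}\ \text{ if }b\ge1 .
$$

\pf Assumption (A1) is immediate.

\emph{Spectra.} At an equilibrium $z$, the Jacobian of (\ref{rep}) within its face is $-\frac1{2N}\mathrm{diag}(a)\,\Omega$, acting on vectors with sum zero. Each absent vertex $j$ gives $2NB_z$ the eigenvalue $-(2(\bar Aa)_j-1)/2$. The eigenvalues of $2NB_z$ are thus as follows.
\begin{itemize}
\item At $x_Q$: the value $-1$ with multiplicity $k-1$, and $-(2d_j-1)/2$ for $j\notin Q$.
\item At $z\in Z_0$ with $b=0$: the value $-1$ with multiplicity $k-2$, the value $\frac12$ from vertex $i$, and the values from $j\notin Q$. For these $2(\bar Aa)_j-1\ge1$.
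\item At $z\in Z_0$ with $b\ge1$: the value $-1$ with multiplicity $k-1$, the value $-1/(4b-1)$ with multiplicity $b-1$, and the value $(2b-1)/(4b-1)$, whose eigenvector in the simplex is $b\one_{\{i\}}-\one_{Q'}$. An absent vertex $j$ either misses a vertex of $Q\setminus\{i\}$, or misses both $i$ and a vertex of $Q'$, by maximality of $b$. So $2(\bar Aa)_j-1\ge1/(4b-1)$.
\end{itemize}
Hence $x_Q$ and the points of $Z_0$ satisfy the conditions of (A2).

\emph{Routes.} If $b=0$, the only unstable orbit of $z\in Z_0$ in $P^n$ is the segment to $x_Q$. If $b\ge1$, then $\Uc=\{\delta_i<2\theta\}$ near $z$. The unstable eigenvector is transversal to $\partial\Uc$, because its $i$th entry is nonzero and $N$ is stationary at $z$ within the face. Both unstable orbits have $F>H_0$, so they never meet $\partial\Uc$. By Lemma 4.1, the one inside $\Uc$ tends to $x_Q$ and the other does not. So $Z_0\subset\partial G$, with one orbit to $x_Q$ from each of its points.

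\emph{The boundary of $G$.} Let $x\in\partial G$. There are points $x'$ arbitrarily close to $x$ such that the closure of the forward orbit of $x'$ contains a point $x''\in\partial\Uc$. Indeed, if $x\notin\overline\Uc$ we take $x'\in G\setminus\overline\Uc$. If $x\in\overline\Uc$ we take $x'=x$, whose limit points are equilibria other than $x_Q$. Thus $F(x)\le H_0$, and so $H=H_0$.

Suppose further that $F(x)>H-\eta$ with $0<\eta\le c$. We may assume the same of $x'$. By Lemma 4.1, $|\sqrt{x''}-\sqrt z|<\rho:=C\eta^{1/8}$ for some $z\in Z_0$. By hyperbolicity, $|\nabla\tF(y)|\ge c|y-\sqrt z|$ within distance $c$ of $\sqrt z$. So an orbit that passes from distance $2\rho$ to distance $\rho$ increases $\tF$ by at least $c\rho^2>\eta$. This is impossible between $x'$ and $x''$. Hence $\sqrt x$ is within $2\rho$ of the square root of a point of $Z_0$.

Letting $\eta\downarrow0$ shows that $Z=Z_0$, so (A2) holds and Lemma 3.1 applies. For $\eta=c$ small enough, $\sqrt x$ lies in a chart of that lemma, on $\{\xi=0\}$, where $U\le H-c|\omega|^2$. At the remaining points of $\partial G$ we have $F\le H-c$. This proves (A3) after enlarging $K$.

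Finally, $F(x_Q)-H=\theta/(4k(k-\theta))$ and $|J_{x_Q}|-|J_z|=b$. Substituting these and the eigenvalues above into Corollary 3.1 gives the two formulas.\done

\bigskip
For a fixed graph the exponent therefore lies in $\big(\frac1{32k^2},\frac1{8k(k-1)}\big]$ when $k\ge2$. The upper bound in \cite[Theorem 4.1]{AB} is $\frac12(1-\frac1{2k}-\frac1{4n})$, which tends to $\frac12$ as $k$ grows. Since our constants are polynomial in $k+b$, dense random graphs are also covered.

\head{Theorem 4.2} There is an absolute constant $L$ with the following property. Fix $p\in(0,1)$ and let $n\to\infty$. With high probability in $G(n,p)$, uniformly over all maximal cliques $Q$ and all $\ep$ with $n\ep^2\le(\log n)^{-L}$,
$$
E_{x_Q}[\tau_\ep]=\frac{1+o(1)}{\kappa},\qquad\log E_{x_Q}[\tau_\ep]=(1+o(1))\frac{\theta}{8k^2\ep^2},
$$
and the last quantity is of exact order $(\ep\log n)^{-2}$.

\pf By the first moment method, with high probability no clique has more than $3\log_{1/p}n$ vertices. Let $l=\lfloor\frac12\log_{1/p}n\rfloor$. The probability that some $l$ vertices have no common neighbour is at most $n^l(1-n^{-1/2})^{n-l}\to0$. So every maximal clique has $l<k$ and $k+b\le6\log_{1/p}n$. The constants in Theorems 3.1 and 4.1 are then bounded by a fixed power of $\log n$ for large $n$. Since $\frac14<\theta\le1$, the claims follow for $L$ large enough.\done

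\section{Examples}

Our first example is the path with two edges, which was simulated in \cite[Section 5]{AB}. Here $n=3$, $k=2$ and $b=1$. Formula (\ref{saddles}) returns the saddle $(\frac15,\frac35,\frac15)$ found there, and Theorem 4.1 adds the prefactor:
$$
E_x[\tau_\ep]\sim2\sqrt6\,\pi\,e^{1/(80\ep^2)}.
$$

The second example shows that the conditions $n\ep\to0$ and $n\ep^2\to0$ are sharp. Let the graph consist of one edge $Q$ and $m=n-2\ge1$ isolated vertices. Then $k=2$ and $b=0$, so $K$ is an absolute constant. The saddles are the two pure states in $Q$. We have $\ell_\gamma=0$ and $\kappa_0=(3/2)^m/2\pi$. The isolated vertices have deficit $s=\frac34$ at $x_Q$ and $s=\frac12$ at the saddles.

By uniqueness, each critical point $\hat y_z$ is symmetric in the isolated vertices and in the residents. Let the isolated vertices have total mass $\sigma$, and put $u'=m\ep^2$. On such symmetric points,
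$$
\Phi_z=\frac s2(1-\sigma)^2+\frac{\sigma^2}{4m}+u'\Big(1+\log\frac{s\sigma}{u'}\Big).
$$
The critical point has $\sigma=(1+O(u))u'/s$, and so $\hF_z=\frac s2+\frac{u'^2}{2s}+O(u^3+u\ep^2)$. For $u\le c$, Theorem 3.1 gives
$$
E_{x_Q}[\tau_\ep]=\big(1+O(u^{1/8})\big)\,2\pi\Big(\frac23\Big)^m\exp\Big(\frac1{16\ep^2}-\frac{m^2\ep^2}6\,(1+O(u))\Big).
$$
If $\ep\to0$ and $n\ep\to t\in(0,\infty)$, the Eyring--Kramers formula is thus too large by the factor $e^{t^2/6}$. If instead $n\ep^2\to u_0$, with $u_0>0$ small, then all limit points of $\ep^2\log E_{x_Q}[\tau_\ep]$ equal $\frac1{16}-u_0\log\frac32+O(u_0^2)$. They lie strictly below the value $\frac1{16}$ given by (\ref{arr}).

\section{Conclusions and future research}

Under (A1)--(A3) we have found the exit time to relative accuracy $o(1)$ for $n=o(\ep^{-2})$, and within a factor close to one when $n\ep^2$ is a small constant. Two questions remain open.
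\begin{enumerate}
\item Theorems 3.1 and 3.2 leave an interval of values of $n\ep^2$ in which metastability is lost. It would be interesting to locate this transition, and to find the exact prefactor at fixed $n\ep^2$. We have not tried to optimize the power $1/8$.
\item Leaving $G$ need not lead to another equilibrium. When $b=0$ the highest saddles lie on faces of the simplex, from which the process can return to $x_Q$. The mixing time, asked for in \cite{AB}, also depends on lower saddles and is not determined by our results.
\end{enumerate}

\end{document}
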